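# Subgradient Methods Without Sampling: An Optimal Fixed-Order Primal-Dual Framework

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic subgradient descent minimizes an average of $n$ Lipschitz convex functions with $O(1/\epsilon^2)$ component subgradients. The best deterministic bound we know of is $O(n/\epsilon^2)$. We show that the deterministic complexity is $\Theta(n/\epsilon+1/\epsilon^2)$, so randomization gains only a constant factor once $\epsilon\le 1/n$. Our method visits the components in any fixed cyclic order and takes one subgradient per visit. It is built from inexactly solved local quadratic subproblems, coupled along a skip list. With $O(\log n)$ shuffles in the entire run, it needs $O(n\log^2 n+1/\epsilon^2)$ subgradients. On the dual side, it gives a cyclic block method that attains the rate of accelerated randomized coordinate descent, up to a $\log^2 n$ factor, after a single shuffle.

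## 1 Introduction

We study nonsmooth finite sums,

$$\min_{x\in X}\ F(x):=\frac1n\sum_{k=1}^n f_k(x),$$

where each $f_k$ is convex and $G$-Lipschitz, and a minimizer lies within distance $R$ of the starting point. An oracle call returns the value and a subgradient of one component. To reach accuracy $\epsilon$, independent sampling needs $O(G^2R^2/\epsilon^2)$ calls. The guarantees for the full subgradient method and for the cyclic incremental method are $n$ times larger [13].

How much of this factor must a deterministic method pay? Woodworth and Srebro [19] proved that $\Omega(nGR/\epsilon)$ calls are necessary, and matched this bound using an exact proximal oracle for every component. With subgradients alone, the known bounds leave a gap between $n/\epsilon+1/\epsilon^2$ and $n/\epsilon^2$. At $\epsilon=1/n$, the gap is the entire factor $n$.

We close this gap with operator splitting along a skip list. In distributed optimization, Smith, Forte, Jordan and Jaggi [17] divide a primal-dual pair into local quadratic subproblems. A safe aggregation bound controls their combined effect, and bounded support controls the duality gap. The local solver may then be very crude. We treat each component as a machine whose local solver is a single subgradient step. The machines act in sequence, and we apply the Cauchy–Schwarz inequality to dyadic groups of them.

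### 1.1 Contributions

**Optimal deterministic complexity.** After $T$ passes in any fixed order, the error is at most $14GR(1/T+1/\sqrt{nT})$. This is optimal up to a constant among all deterministic methods, including those that choose components adaptively. We also determine the complexity under strongly convex regularization.

**Sampling without replacement.** Using $O(\log n)$ permutations in total, we obtain the independent-sampling rate $O(GR/\sqrt{nT})$ whenever $T\ge\log^2 n$. The known rate for subgradient descent with a fresh permutation in every pass is $O(GR/(n^{1/4}\sqrt T))$ [7, 10].

**Cyclic block methods.** The same inequality gives an accelerated fixed-order method for problems such as the Lasso. After one shuffle, its bound depends on the number of blocks only through a factor $\log^2 n$.

## 2 Setup

Let $n\ge2$, and let $X\subseteq\mathbb R^d$ be nonempty, closed and convex. All norms are Euclidean. Our main problem is

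$$\min_x\ \mathcal P(x):=F(x)+r(x),\qquad r(x):=\iota_X(x)+\frac\mu2\|x-a\|^2, \tag{B}$$

where $\iota_X$ is the indicator of $X$, $a\in\mathbb R^d$ and $\mu\ge0$. Each $f_k:\mathbb R^d\to\mathbb R$ is convex, and its subgradients at points of $X$ have norm at most $G$. We assume that a minimizer $x^\star$ exists and that we can project onto $X$.

We also consider the block problem of [17],

$$\min_\alpha\ \mathcal D(\alpha):=f(A\alpha)+\sum_{k=1}^n g_k(\alpha_k),\qquad A\alpha:=\sum_{k=1}^n A_k\alpha_k. \tag{A}$$

Here $f$ is convex and $(1/\tau)$-smooth, each $g_k$ is proper, closed and convex, and a minimizer $\alpha^\star$ exists.

**Examples.** Problem (B) includes structured hinge losses, Lagrangian relaxations and sums of Lovász extensions. For these, a subgradient is typically much cheaper than a proximal step. Problem (A) includes the Lasso and sparse logistic regression.

**Data access.** A *pass* visits every component once. We number the components in the order of their visits. A *shuffle* draws a new, uniformly random order.

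## 3 The Skip-List Algorithmic Framework

The framework has nodes $0,1,\dots,n$, and node $k$ holds a convex function $\varphi_k$. For (B), take $\varphi_0=\iota_X$ and $\varphi_k=f_k+r$ for $k\ge1$.

**Coupling graph.** Put $h=\lceil\log_2 n\rceil$. For $\ell=0,\dots,h$, the *level-$\ell$ path* visits the multiples of $2^\ell$ in $[0,n)$ in increasing order and ends at $n$. Thus level $0$ joins consecutive nodes, and level $h$ is the single edge $\{0,n\}$.

For a parameter $c>0$, every edge at level $\ell$ has weight $c\lambda_\ell$, where

$$\lambda_0=1,\qquad \lambda_\ell=\max\{1/h,\ 2^{(\ell-h)/2}\}\quad(1\le\ell\le h).$$

Summing geometric series and using $2^h<2n$ gives

$$\Lambda:=\sum_{\ell=0}^h\lambda_\ell\le6,\qquad \sum_{\ell=0}^{h-1}\frac{2^\ell}{\lambda_\ell}\le5n,\qquad \sum_{\ell=0}^{h-1}\frac1{\lambda_\ell}\le h^2. \tag{1}$$

Let $c_{jk}=c_{kj}$ be the total weight between $j$ and $k$, and let $\beta_k=\sum_jc_{jk}$.

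**Local quadratic subproblems.** Node $k$ receives a center $y_k$ and approximately solves

$$\min_x\ \varphi_k(x)+\frac{\beta_k}2\|x-y_k\|^2. \tag{2}$$

> **Algorithm 1: Skip-list splitting**
>
> **Input:** starting point $z$, parameter $c$, number of passes $T$.
>
> Set $w_0=c\Lambda z$, $w_n=-c\Lambda z$, and $w_k=0$ for $0<k<n$.
>
> For $t=1,\dots,T$:
>
> 1. For $k=0,\dots,n$ in order, set $y_k=\big(w_k+2\sum_{j<k}c_{jk}x_j^t\big)/\beta_k$, and obtain $x_k^t$ from a local solver for (2).
> 2. For every $k$, replace $w_k$ by $w_k-\sum_jc_{jk}(x_k^t-x_j^t)$.
>
> **Output for (B):** $\bar x=\frac1{nT}\sum_{t=1}^T\sum_{k=1}^n x_k^t$.

The graph has $O(n)$ edges, so a pass takes $O(n)$ vector operations besides the local solves. We write $p_k^t:=\beta_k(y_k-x_k^t)$, and omit $t$ when discussing a single pass.

**Interpretation.** Suppose each node were tied to a common center with curvature $\beta$. The initial distance would cost $n\beta R^2$, and each subgradient step would lose $G^2/\beta$. Balancing these terms gives the classical rate $GR/\sqrt T$.

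A path of weight $c$ gives every node curvature $c$, yet its initial cost is only of order $cR^2$. The level-$0$ path therefore absorbs the local solver's error cheaply. The longer edges keep distant nodes in agreement. We accordingly measure local error against the level-$0$ edge.

**Assumption 1** ($\delta$-approximate solution). *Node $0$ solves (2) exactly. For $k\ge1$, the local solver returns $x_k\in X$ such that, for all $u\in X$,*

$$\varphi_k(x_k)-\varphi_k(u)\le\langle p_k,x_k-u\rangle+\frac c2\|x_k-x_{k-1}\|^2+\delta.$$

Exact solutions satisfy this with $\delta=0$. The **one-step solver** queries $\xi_k\in\partial f_k(x_{k-1})$ and returns

$$x_k=\operatorname{proj}_X\!\left(\frac{\beta_ky_k+\mu a-\xi_k}{\beta_k+\mu}\right). \tag{3}$$

It satisfies Assumption 1 with $\delta=2G^2/c$ (Lemma 8).

### 3.1 Primal-Dual Context

The nodes work at different points, while (B) asks for one point. We account for their disagreement with dual vectors $v_k$ that sum to zero. Their cost is measured by sums over dyadic intervals.

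For $1\le k<n$, let $2^{\nu(k)}$ be the largest power of two dividing $k$. Define

$$I_k:=\{k-2^{\nu(k)}+1,\dots,k\},\qquad \mathcal E(v):=\sum_{k=1}^{n-1}\frac1{\lambda_{\nu(k)}}\Big\|\sum_{j\in I_k}v_j\Big\|^2.$$

Two elementary facts bound $\mathcal E$. Lipschitz continuity, the dual form of bounded support, lets us restrict the test vectors to a bounded set. The Cauchy–Schwarz inequality, which also underlies the safe aggregation parameter $\sigma'=K$ for $K$ machines in [17], then applies to each interval with $K=|I_k|$. When the order is random and independent of $v$, cancellation gives a much smaller bound.

## 4 Convergence Analysis

All proofs are in the appendix. Constants hidden in asymptotic notation are universal.

### 4.1 General Convex Objectives

**Theorem 1.** *Run Algorithm 1 on (B) in any order, with $c=\kappa nT$ for some $\kappa>0$. Under Assumption 1, every $u\in X$ satisfies*

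$$\mathcal P(\bar x)-\mathcal P(u)\le18\kappa\|z-u\|^2+\frac{5G^2}{2\kappa T^2}+\delta. \tag{4}$$

*In particular, suppose $\|z-x^\star\|\le R$, and put $\rho_T^2=1/T^2+1/(nT)$. The one-step solver with $\kappa=G\rho_T/(3R)$ makes $nT$ oracle calls and gives*

$$\mathcal P(\bar x)-\mathcal P(x^\star)\le14\,GR\left(\frac1T+\frac1{\sqrt{nT}}\right).$$

Combining this with the lower-bound constructions of [14, 19] answers the question of Section 1.

**Theorem 2.** *Let $\mu=0$, let $X$ be the ball of radius $R$ about the origin, and let $N\ge n$ and $d\ge2N+2$. The smallest worst-case error of a deterministic method making $N$ oracle calls lies between*

$$\frac{GR}{16}\left(\frac nN+\frac1{\sqrt N}\right)\quad\text{and}\quad28\,GR\left(\frac nN+\frac1{\sqrt N}\right).$$

*Hence, for $\epsilon/(GR)$ below a universal constant, the dimension-free deterministic complexity is*

$$\Theta\!\left(\frac{nGR}\epsilon+\frac{G^2R^2}{\epsilon^2}\right).$$

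**Remark 1** (Local work and memory). Listing each component $H$ times in succession gives error $14GR(1/T+1/\sqrt{nHT})$ with $H$ calls per visit.

Conversely, one can merge the components into $K\ge2$ balanced groups, each represented by $K/n$ times its sum. These functions are $2G$-Lipschitz, and a pass still costs $n$ calls. For $T\ge2$, choosing $K=\min\{n,T\}$ preserves the rate of Theorem 1 up to a constant and stores only $O(\min\{n,T\})$ vectors.

### 4.2 Strongly Convex Objectives

**Theorem 3.** *Let $\mu>0$ and $z_0=\operatorname{proj}_X(a)$. For $j\ge1$, obtain $z_j$ by running Algorithm 1 from $z_{j-1}$ with the one-step solver, $T=2^j$ and $\kappa=\mu/288$. Then*

$$\mathcal P(z_j)-\mathcal P(x^\star)\le\frac{1440\,G^2}\mu\left(\frac1{4^j}+\frac1{n2^j}\right).$$

*For $\mu\epsilon/G^2$ below a universal constant, the dimension-free deterministic complexity of (B) is*

$$\Theta\!\left(\frac{nG}{\sqrt{\mu\epsilon}}+\frac{G^2}{\mu\epsilon}\right).$$

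### 4.3 Random Orders

For $T\ge n$, Theorem 1 already gives the rate of independent sampling. A few shuffles handle shorter runs.

**Theorem 4.** *Let $\mu=0$, $z\in X$, $\|z-x^\star\|\le R$ and $1\le T\le n$. There is a schedule of $2h$ runs of Algorithm 1 with the one-step solver, each preceded by one shuffle, that makes at most $2T+2h$ passes and returns $\hat x\in X$ with*

$$\mathbb E F(\hat x)-F(x^\star)=O\!\left(\frac{GR}{\sqrt{nT}}+\frac{GR\log n}{\sqrt n\,T}\right).$$

*Together with Theorem 1, this gives expected error $\epsilon$ using $O(n\log^2n+G^2R^2/\epsilon^2)$ calls and $O(\log n)$ shuffles.*

We do not determine whether one shuffle suffices for Theorem 4. The dual test vector changes between runs, and our proof needs each order to be independent of it.

### 4.4 Block-Separable Objectives

For (A), we apply Algorithm 1 to the Fenchel dual and solve the subproblems exactly. In the original variables, node $0$ computes

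$$p_0=\arg\min_p\Big\{f(p)-\langle y_0,p\rangle+\frac{\|p\|^2}{2\beta_0}\Big\},\qquad x_0=y_0-\frac{p_0}{\beta_0},$$

and node $k\ge1$ computes

$$\alpha_k\in\arg\min_\zeta\Big\{g_k(\zeta)+\langle y_k,A_k\zeta\rangle+\frac{\|A_k\zeta\|^2}{2\beta_k}\Big\},\qquad x_k=y_k+\frac{A_k\alpha_k}{\beta_k}. \tag{5}$$

Problem (5) has the form of the data-local subproblem in [17]. We assume it has a solution, as it does when $g_k$ is coercive or has bounded support.

Run $j\ge1$ uses $2^j$ passes and $c=\tau2^j/1296$. It returns the average $\bar\alpha^{(j)}$ of its iterates and starts from $z=\nabla f(A\bar\alpha^{(j-1)})$, where $\bar\alpha^{(0)}=0$. All runs use the same order.

**Theorem 5.** *Let $\hat\alpha$ be the latest output after $T\ge2$ passes in total, and put $S=\sum_k\|A_k\alpha_k^\star\|^2$. In every order, $\mathcal D(\hat\alpha)-\mathcal D(\alpha^\star)=O(nS/(\tau T^2))$. After a single initial shuffle,*

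$$\mathbb E\,\mathcal D(\hat\alpha)-\mathcal D(\alpha^\star)=O\!\left(\frac{S\log^2n+\|A\alpha^\star\|^2}{\tau T^2}\right).$$

For the Lasso, $\tau=1$ and $\|A\alpha^\star\|^2\le2(\mathcal D(0)-\mathcal D(\alpha^\star))$. The second bound is then within $O(\log^2n)$ of the bound for $nT$ independently sampled steps of accelerated coordinate descent [5]. This comparison counts block updates, and our auxiliary vectors may be dense.

## 5 Related Work

**Incremental methods and oracle complexity.** The factor $n$ between the cyclic and randomized subgradient bounds appears in Nedić and Bertsekas [13]. Woodworth and Srebro [19] determine the deterministic complexity when proximal oracles are available. Communication sliding [8] uses $O(1/\epsilon)$ rounds but $O(1/\epsilon^2)$ subgradients at every node, so the product $n/\epsilon^2$ remains. To our knowledge, Theorem 1 is the first deterministic, dimension-free bound that removes this product using only subgradients.

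**Operator splitting.** With exact solves, Algorithm 1 belongs to the graph Douglas–Rachford family of Bredies, Chenchene and Naldi [2], which extends [12, 16]. The telescoping identity in Lemma 6 is the standard one for that family. The graph is a deterministic skip list [15], and the intervals $I_k$ are those of Fenwick's tree [4]. Our additions are the choice of graph and weights, the absorption of nonsmooth linearization errors, and the resulting complexity bounds.

**Shuffled methods.** Koren, Livni, Mansour and Sherman [7], and Liu and Zhou [10], analyze nonsmooth subgradient descent without replacement. Their results concern the unmodified method, whereas we use additional memory. Sample reuse [6] is another way to economize on randomness, but it relies on accurate solutions of well-conditioned subproblems. The schedule in Theorem 4 adapts recursive regularization [1] and iterative localization [3].

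**Coordinate methods.** Ordinary cyclic coordinate descent can be about $n^2$ times slower than its randomized version [18]. The accelerated cyclic method of [9] has a constant given by a matrix norm that aggregates all blocks. The worst-order bound in Theorem 5 has the same dependence on the number of blocks as accelerated CoCoA+ [11].

# Appendix

## A The Primal-Dual Inequality

For $\mathbf x=(x_0,\dots,x_n)$, write

$$Q(\mathbf x)=\sum_{j<k}c_{jk}\|x_j-x_k\|^2=\langle\mathbf x,L\mathbf x\rangle,$$

where $L$ is the weighted graph Laplacian. The first lemma is algebraic and holds for any local solver.

**Lemma 6.** *For every $u\in\mathbb R^d$ and all $v_0,\dots,v_n\in\mathbb R^d$ with $\sum_kv_k=0$,*

$$\sum_{t=1}^T\left[\sum_{k=0}^n\langle p_k^t-v_k,x_k^t-u\rangle+\frac12Q(\mathbf x^t)\right]\le\frac{\|c\Lambda(z-u)-v_0\|^2+\mathcal E(v)}{2c}.$$

*Proof.* Let $b_k=\sum_{j>k}c_{jk}-\sum_{j<k}c_{jk}$. Every level is an increasing path from $0$ to $n$. Hence $b_0=c\Lambda$, $b_n=-c\Lambda$, and all other $b_k$ vanish. Initially $w_k=b_kz$, and the update preserves $\sum_kw_k=0$.

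Fix a pass and set $e_k=x_k-u$. By the definitions of $y_k$ and $p_k$,

$$p_k=w_k-b_ku+2\sum_{j<k}c_{jk}e_j-\beta_ke_k.$$

Put $\Delta_k=w_k-b_ku-v_k$. These vectors sum to zero, and

$$\sum_k\beta_k\|e_k\|^2-2\sum_{j<k}c_{jk}\langle e_j,e_k\rangle=Q(\mathbf x).$$

Therefore

$$\sum_k\langle p_k-v_k,e_k\rangle=\langle\Delta,\mathbf x\rangle-Q(\mathbf x). \tag{6}$$

The graph is connected, so on zero-sum tuples we can define the norm

$$\|\Delta\|_*^2:=\langle\Delta,L^\dagger\Delta\rangle=\sup_{\mathbf x}\{2\langle\Delta,\mathbf x\rangle-Q(\mathbf x)\}.$$

Step 2 replaces $\Delta$ by $\Delta^+=\Delta-L\mathbf x$, and

$$\|\Delta^+\|_*^2=\|\Delta\|_*^2-2\langle\Delta,\mathbf x\rangle+Q(\mathbf x).$$

By (6), the bracket in the lemma equals $\frac12(\|\Delta\|_*^2-\|\Delta^+\|_*^2)$. The sum thus telescopes, and it remains to bound $\|\Delta\|_*^2$ for the initial $\Delta$. Its entries are $\Delta_0=c\Lambda(z-u)-v_0$ and $\Delta_k=-v_k$ for $0<k<n$.

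Give each node $0<k<n$ the parent $k^+=\min\{k+2^{\nu(k)},n\}$. The edge $\{k,k^+\}$ belongs to level $\nu(k)$. The children of $k$ are $k-2^\ell$ for $0\le\ell<\nu(k)$, so by induction its subtree is exactly $I_k$. Summation along this tree gives, for any $\mathbf x$,

$$\langle\Delta,\mathbf x\rangle=\langle\Delta_0,x_0-x_n\rangle+\sum_{k=1}^{n-1}\Big\langle\sum_{j\in I_k}\Delta_j,\ x_k-x_{k^+}\Big\rangle.$$

Apply Young's inequality with weight $c\lambda_h=c$ to the first term, and with weight $c\lambda_{\nu(k)}$ to term $k$. The edges involved are distinct, so

$$2\langle\Delta,\mathbf x\rangle\le Q(\mathbf x)+\frac{\|\Delta_0\|^2+\mathcal E(v)}c.$$

This bounds $\|\Delta\|_*^2$ as required. ∎

**Lemma 7.** *Let $S=\sum_{k=1}^n\|v_k\|^2$ and $V=\sum_{k=1}^nv_k$. Then $\mathcal E(v)\le5nS$. If the fixed vectors $v_1,\dots,v_n$ are placed in uniformly random order, then $\mathbb E\,\mathcal E(v)\le h^2S+5\|V\|^2$.*

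*Proof.* The intervals $I_k$ with $\nu(k)=\ell$ are disjoint and have size $m=2^\ell$, where $\ell<h$. The Cauchy–Schwarz bound

$$\Big\|\sum_{j\in I}v_j\Big\|^2\le m\sum_{j\in I}\|v_j\|^2$$

shows that they contribute at most $2^\ell S/\lambda_\ell$.

In random order,

$$\mathbb E\Big\|\sum_{j\in I}v_j\Big\|^2=\frac mnS+\frac{m(m-1)}{n(n-1)}\big(\|V\|^2-S\big)\le\frac mnS+\frac{m^2}{n^2}\|V\|^2.$$

There are at most $n/m$ such intervals, so their expected contribution is at most $(S+2^\ell\|V\|^2/n)/\lambda_\ell$. Both claims follow from (1). ∎

**Lemma 8.** *The one-step solver satisfies Assumption 1 with $\delta=2G^2/c$.*

*Proof.* The point (3) minimizes $\langle\xi_k,x\rangle+r(x)+\frac{\beta_k}2\|x-y_k\|^2$. Hence $p_k-\xi_k\in\partial r(x_k)$, and

$$r(x_k)-r(u)\le\langle p_k-\xi_k,x_k-u\rangle.$$

Both $x_{k-1}$ and $x_k$ lie in $X$, so

$$f_k(x_k)-f_k(u)\le G\|x_k-x_{k-1}\|+\langle\xi_k,x_{k-1}-u\rangle\le\langle\xi_k,x_k-u\rangle+2G\|x_k-x_{k-1}\|.$$

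Add these inequalities and use $2Gs\le cs^2/2+2G^2/c$. ∎

## B Convergence Proofs

We first combine Assumption 1 with Lemma 6. Let $u\in X$, $v_0=0$, $\sum_{k\ge1}v_k=0$ and $c=\kappa nT$. Node $0$ projects onto $X$, so $\langle p_0,x_0-u\rangle\ge0$. The level-$0$ path gives $Q(\mathbf x)\ge c\sum_{k\ge1}\|x_k-x_{k-1}\|^2$. Since $\Lambda\le6$,

$$\frac1{nT}\sum_{t=1}^T\sum_{k=1}^n\big[\varphi_k(x_k^t)-\varphi_k(u)-\langle v_k,x_k^t-u\rangle\big]\le18\kappa\|z-u\|^2+\frac{\mathcal E(v)}{2\kappa n^2T^2}+\delta. \tag{7}$$

This holds for all such $u$ and $v$ simultaneously, so they may be chosen after the run.

### B.1 Proof of the Main Result (Theorem 1)

Choose $\eta_k\in\partial f_k(\bar x)$, let $\bar\eta$ be their mean, and put $v_k=\eta_k-\bar\eta$. Then $\sum_k\|v_k\|^2\le nG^2$, so Lemma 7 gives $\mathcal E(v)\le5n^2G^2$.

Because $\sum_kv_k=0$ and $\sum_{t,k}(x_k^t-\bar x)=0$,

$$\sum_{t,k}\langle v_k,x_k^t-u\rangle=\sum_{t,k}\langle\eta_k,x_k^t-\bar x\rangle.$$

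Moreover, $f_k(x_k^t)-\langle\eta_k,x_k^t-\bar x\rangle\ge f_k(\bar x)$. Applying Jensen's inequality to $r$, the left side of (7) is at least $\mathcal P(\bar x)-\mathcal P(u)$. This proves (4).

For the one-step solver, $\delta=2G^2/(\kappa nT)$, and hence

$$\mathcal P(\bar x)-\mathcal P(u)\le18\kappa\|z-u\|^2+\frac{5G^2\rho_T^2}{2\kappa}. \tag{8}$$

With $u=x^\star$ and the stated $\kappa$, the right side is at most $13.5\,GR\rho_T$. ∎

### B.2 Proof of the Upper Bound in Theorem 3

Write $\gamma_j=\mathcal P(z_j)-\mathcal P(x^\star)$. Strong convexity gives $\|z_j-x^\star\|^2\le2\gamma_j/\mu$. Thus (8) yields

$$\gamma_j\le\frac{\gamma_{j-1}}8+\frac{720\,G^2}\mu\rho_{2^j}^2.$$

Since $z_0$ minimizes $r$,

$$\gamma_0\le G\|z_0-x^\star\|-\frac\mu2\|z_0-x^\star\|^2\le\frac{G^2}{2\mu}.$$

We have $\rho_{2^{j-1}}^2\le4\rho_{2^j}^2$, so induction gives $\gamma_j\le1440\,G^2\rho_{2^j}^2/\mu$. The first $j$ runs use fewer than $n2^{j+1}$ calls, which gives the claimed upper bound on the complexity. ∎

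### B.3 Proof of Theorem 4

Put $\sigma_T^2=1/(nT)+h^2/(nT^2)$, and abbreviate $\sigma=\sigma_T$. Let $J=2h$ and $z_1=z$. For $j=1,\dots,J$, shuffle and run Algorithm 1 from $z_j$ with

$$r_j=\iota_X+\frac{\mu_j}2\|\cdot-z_j\|^2,\qquad \mu_j=\frac{2^jG\sigma}R,\qquad T_j=\lceil T/j^2\rceil,\qquad \kappa_j=\frac{\mu_j}{72}.$$

Call its output $z_{j+1}$, and return $\hat x=z_{J+1}$. The number of passes is at most $2T+J$.

For $j\le J+1$, let $u_j$ minimize $F+r_j$, and let $\Psi_j$ be the minimum value. By the sum rule, there are $\eta_k\in\partial f_k(u_j)$ whose mean satisfies $-\bar\eta\in\partial r_j(u_j)$. Fix these subgradients before shuffle $j$.

Then $v_k=\eta_k-\bar\eta$ lies in $\partial\varphi_k(u_j)$. With $u=u_j$, each bracket in (7) is therefore at least $\frac{\mu_j}2\|x_k^t-u_j\|^2$. Conditionally on the earlier runs, Lemma 7 gives $\mathbb E\,\mathcal E(v)\le h^2nG^2$. Multiplying (7) by two and using Jensen's inequality, we obtain

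$$\mu_j\,\mathbb E\big[\|z_{j+1}-u_j\|^2\mid z_j\big]\le\frac{\mu_j}2\|z_j-u_j\|^2+\frac{288\,G^2\sigma_{T_j}^2}{\mu_j}.$$

Since $\mu_{j+1}=2\mu_j$, we have $\Psi_{j+1}\le F(u_j)+\mu_j\|z_{j+1}-u_j\|^2$. Also $\sigma_{T_j}^2\le j^4\sigma^2$. Consequently,

$$\mathbb E\Psi_{j+1}\le\mathbb E\Psi_j+288\,j^42^{-j}GR\sigma.$$

Now $\Psi_1\le F(x^\star)+GR\sigma$, and $\sum_jj^42^{-j}$ converges. Hence $\mathbb E\Psi_{J+1}\le F(x^\star)+O(GR\sigma)$.

Finally, Lipschitz continuity and Young's inequality give

$$F(z_{J+1})\le\Psi_{J+1}+\frac{G^2}{2\mu_{J+1}}\le\Psi_{J+1}+GR\sigma,$$

where the last step uses $2^J\ge n^2\ge nT\ge\sigma^{-2}$.

Accuracy $\epsilon$ thus takes $O(nh+h\sqrt n\,GR/\epsilon+G^2R^2/\epsilon^2)$ calls, which is $O(nh^2+G^2R^2/\epsilon^2)$. If the required $T$ exceeds $n$, use Theorem 1 instead. ∎

### B.4 Proof of Theorem 5

In this setting $p_k=-A_k\alpha_k$ for $k\ge1$. The local optimality conditions are

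$$x_0=\nabla f(p_0),\qquad -A_k^\top x_k\in\partial g_k(\alpha_k).$$

In every run, use the test vectors $v_0=A\alpha^\star$ and $v_k=-A_k\alpha_k^\star$. Convexity gives

$$\sum_{k=0}^n\langle p_k-v_k,x_k-u\rangle\ge\sum_{k=1}^ng_k(\alpha_k)+f(p_0)+\langle u,A\alpha-p_0\rangle-\mathcal D(\alpha^\star).$$

In run $j$, take $u=\nabla f(A\bar\alpha^{(j)})$. Then $f(p_0)\ge f(A\bar\alpha^{(j)})+\langle u,p_0-A\bar\alpha^{(j)}\rangle$. The right side above, averaged over the run, is therefore at least

$$\gamma_j:=\mathcal D(\bar\alpha^{(j)})-\mathcal D(\alpha^\star).$$

With $M=2\|A\alpha^\star\|^2+\mathcal E(v)$, Lemma 6 yields

$$2^j\gamma_j\le36c\|z-u\|^2+\frac M{2c}. \tag{9}$$

Put $x^\circ=\nabla f(A\alpha^\star)$. Optimality of $\alpha^\star$ and smoothness of $f$ imply, for every $\alpha$,

$$\mathcal D(\alpha)-\mathcal D(\alpha^\star)\ge f(A\alpha)-f(A\alpha^\star)-\langle x^\circ,A\alpha-A\alpha^\star\rangle\ge\frac\tau2\|\nabla f(A\alpha)-x^\circ\|^2.$$

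Define $\gamma_0=\|A\alpha^\star\|^2/(2\tau)$, which is at least $\frac\tau2\|\nabla f(0)-x^\circ\|^2$. In every run we then have $\|z-u\|^2\le4(\gamma_{j-1}+\gamma_j)/\tau$. Substituting $c=\tau2^j/1296$ into (9) and rearranging gives

$$\gamma_j\le\frac{\gamma_{j-1}}8+\frac{729M}{\tau4^j}.$$

By induction, $\gamma_j\le1458M/(\tau4^j)$. The last run completed within $T$ passes has $2^j\ge T/4$.

Lemma 7 and $\|A\alpha^\star\|^2\le nS$ give $M\le7nS$ in every order. After one shuffle, Lemma 7 gives $\mathbb EM\le h^2S+7\|A\alpha^\star\|^2$. ∎

## C Matching Lower Bounds

The two constructions below are versions of those in [19] and [14], respectively. We include them for completeness.

*Proof of Theorem 2.* The upper bound is Theorem 1 with $z=0$ and $T=\lfloor N/n\rfloor\ge N/(2n)$. For the lower bound, fix a deterministic method.

**The term $n/N$.** Divide its calls into $q=\lceil N/\lfloor n/2\rfloor\rceil\le4N/n$ consecutive rounds, each with at most $\lfloor n/2\rfloor$ calls. Let $U_i$ be the set of components not queried in round $i$, so $|U_i|\ge n/2$.

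At the end of round $i$, choose a unit vector $e_i$ orthogonal to all query points so far and to $e_1,\dots,e_{i-1}$. Choose $e_q$ orthogonal to the output $\hat x$ as well. Define

$$\psi_1(x)=\big(R/\sqrt q-\langle e_1,x\rangle\big)_+,\qquad \psi_i(x)=\langle e_{i-1}-e_i,x\rangle_+\quad(i\ge2),$$

$$f_k=\frac G{\sqrt q}\sum_{i:\,k\in U_i}\psi_i.$$

Every subgradient of the unscaled sum has coefficients in $[-1,1]$ along $e_1,\dots,e_q$. Thus $f_k$ is $G$-Lipschitz.

Let the oracle sum the gradients of the terms whose arguments are positive. A component queried in round $i$ does not contain $\psi_i$, and all later terms have argument zero at the query point. Each answer therefore depends only on choices already made, so the construction is consistent.

The minimum of $F$ is zero, attained at $(R/\sqrt q)\sum_ie_i\in X$. Since $\langle e_q,\hat x\rangle=0$, telescoping gives $\sum_i\psi_i(\hat x)\ge R/\sqrt q$. Hence

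$$F(\hat x)\ge\frac{GR}{2q}\ge\frac{GRn}{8N}.$$

**The term $1/\sqrt N$.** Treat the output as query $N+1$. Upon query $i$, choose a unit vector $e_i$ orthogonal to the first $i$ query points and to the earlier $e_j$. Let every component equal

$$G\max_{i\le N+1}\{\langle e_i,x\rangle-i\theta\},\qquad \theta=\frac R{2(N+1)^{3/2}}.$$

At query $i$, all later terms are strictly smaller than term $i$. Returning the gradient of the first maximal term is therefore consistent.

The output has value at least $-GR/(2\sqrt{N+1})$. The point $-R\sum_ie_i/\sqrt{N+1}$ has value at most $-GR/\sqrt{N+1}$. The error is thus at least $GR/(8\sqrt N)$.

Both constructions fit in dimension $2N+2$. Taking the larger of the two errors proves the theorem. ∎

*Proof of the lower bound in Theorem 3.* Take $a=0$, and let $X$ be the ball of radius $R=\sqrt{2\epsilon/\mu}$. On $X$ we have $0\le r\le\epsilon$, so an $\epsilon$-minimizer of $F+r$ is a $2\epsilon$-minimizer of $F$. By Theorem 2, finding one requires $\Omega(nG/\sqrt{\mu\epsilon}+G^2/(\mu\epsilon))$ calls. ∎
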